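# What If the Latent Factors Absorb the CD Statistic? A Cross-Fitted CD Test and a Sharp Power Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-corrected CD\* test of Pesaran and Xie (2021) (PX) divides by $1-\theta_n$, a function of the loadings and error variances that is assumed to stay away from zero. It is exactly zero in a panel with time effects and equal error variances. This paper studies what happens as it vanishes, in pure factor models with a known number of strong factors. With $n$ proportional to $T$ and Gaussian, serially independent errors, $CD^*$ is asymptotically standard normal under the null if and only if $\sqrt n(1-\theta_n)\to\infty$. Its bias is also derived for skewed and serially correlated errors.

A cross-fitted CD statistic is proposed that is asymptotically standard normal with no condition on $\theta_n$. This holds for $n$ between a multiple of $T$ and any power of $T$, and for linear-process errors with unit-specific serial correlation that mix fast enough. With serially independent errors, the new test has the local power found by PX whenever $T(1-\theta_n)\to\infty$. This condition is sharp. If the errors are also Gaussian and $T(1-\theta_n)\to\tau<\infty$ near a configuration with $\theta_n=1$, no test of correct size can guarantee more than an explicit fraction $\tau/(\tau+v)$ of the PX noncentrality. The cross-fitted test approaches this bound as the number of blocks increases.

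## 1. Introduction

Residuals from large panels are routinely checked for network dependence after common factors have been removed. The usual tool is the CD test of Pesaran (2004), which adds up the pairwise correlations. Juodis and Reese (2022) (JR) show that estimating the factors gives this statistic a bias of order $\sqrt T$. They remove the bias with random weights, which also removes its power against networks. PX instead derive the bias, $-\sqrt{T/2}\,\theta_n$, and the standard deviation, $1-\theta_n$, and correct for both. For $n/T\to\kappa\in(0,\infty)$ and serially independent errors, they obtain a standard normal limit and a local power function against networks of strength $T^{-1/2}$.

The quantity $1-\theta_n$ measures how much of the CD statistic survives the removal of the factors, and PX require it to remain positive in the limit. Nothing survives when the reciprocals of the error standard deviations are linear in the loadings. The leading example is a time effect with homoskedastic errors, where the cancellation can already be seen in JR's expansion for two-way fixed effects. Yet the PX noncentrality is a ratio that need not shrink with $1-\theta_n$. Read literally, it promises full power from an arbitrarily small remnant. We ask how small the remnant can be before CD\* fails, and how small before no test can deliver that power.

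The two thresholds differ. The first is $n^{-1/2}$. For proportional $n$ and $T$, Theorem 1 gives the bias of $CD^*$ for every value of $\theta_n$. Unless its two components happen to cancel, the statistic diverges under the null once $1-\theta_n=o(n^{-1/2})$. One component is a finite-sample constant. The other arises because $CD^*$ weights each unit by a quantity estimated from that unit's own errors.

We therefore estimate the weights from one part of the sample period and apply them to another. Theorem 2 shows that the resulting test needs no condition on $\theta_n$. It allows $cT\le n\le T^C$ and heterogeneous serial correlation, subject to a mixing condition. Theorem 3 gives its power for serially independent errors. The PX power function is retained whenever $T(1-\theta_n)\to\infty$. At $\theta_n=1$ the weights are pure estimation noise, but this noise inherits the network's correlations. As a result the test detects networks of strength $T^{-1/4}$, whatever the signs of their links, provided the symmetrized connection matrix has squared Frobenius norm of order $n$.

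The second threshold is $T^{-1}$. For Gaussian, serially independent errors and configurations near $\theta_n=1$, Theorem 4 finds the exact maximin power at this threshold. Its upper bound covers all tests, including those that observe the factors.

PX is the closest earlier work, and we know of no previous analysis of either threshold. Baltagi, Kao and Peng (2016) adjust the CD test for serial correlation, and Hounyo, Kao and Kim (2026) do so for the LM test. PX apply the first adjustment to factor residuals but leave its justification open.

Several of our tools are borrowed. Splitting a sample to remove own-observation bias follows Angrist and Krueger (1995), and rotating the split follows Chernozhukov et al. (2018). Estimating factors by averages with predetermined weights follows Pesaran (2006) and Fan and Liao (2022). The power bound uses a nearly Gaussian prior, as in Pinsker (1980), and independent posterior draws, as in El Alaoui, Krzakala and Jordan (2020).

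Section 2 describes the model and Section 3 analyses CD\*. Section 4 introduces the new test, Section 5 gives the power bound, and Section 6 concludes. The theorems are proved in the Appendix, using lemmas established in the Supplement.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\odot$ the Hadamard product. The matrix $\mathrm{off}(B)$ is $B$ with its diagonal set to zero. $P_B$ projects on the column space of $B$, $M_B=I-P_B$, and $\iota$ is a vector of ones. The positive constants $c,C$ may change between occurrences. We write $X\prec r$, or $X=O_\prec(r)$, if $\|X\|=O_p(T^\epsilon r)$ for every $\epsilon>0$. When $X$ carries unit indices, this refers to the maximum over them. $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2. The latent factor model

For $i=1,\dots,n$ and $t=1,\dots,T$, let

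$$
y_{it}=\gamma_i'f_t+u_{it},\qquad u_{it}=\sigma_ix_{it},\qquad x_{it}=\frac{\varepsilon_{it}+\lambda\sum_jw_{ij}\varepsilon_{jt}}{(1+\lambda^2\sum_jw_{ij}^2)^{1/2}}. \tag{1}
$$

The number of factors $m$ is fixed and known. The connection matrix $W=(w_{ij})$ has zero diagonal and $\|W\|\le C$. We take $\lambda\ge0$, and the null hypothesis is $H_0:\lambda=0$. This is the PX model, scaled so that $\sigma_i^2$ remains the error variance under the alternative.

In matrix form $Y=F\Gamma'+U$, where $Y$ is $T\times n$ with columns $y_i$. Define $u_i,x_i,\varepsilon_i$ likewise and put $D=\mathrm{diag}(\sigma_i)$. The cross section at date $t$ is $x_{\circ t}=A\varepsilon_{\circ t}$, where $A=(\alpha_{ij})$ has rows of unit length. Its correlation matrix is $R=(\rho_{ij})=AA'$. In spectral norm, as $\lambda\to0$,

$$
A=I+O(\lambda),\qquad R=I+\lambda(W+W')+O(\lambda^2). \tag{2}
$$

**Assumption 1.** $T\to\infty$ and $cT\le n\le T^C$. The factors are nonrandom and $T^{-1}\sum_t\|f_t\|^4\le C$. For each $r\in(0,1]$, $T^{-1}\sum_{t\le rT}f_t\to0$ and $T^{-1}\sum_{t\le rT}f_tf_t'\to r\Sigma$, where $\Sigma$ is positive definite.

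**Assumption 2.** $\|\gamma_i\|\le C$, $c\le\sigma_i\le C$, and $n^{-1}\Gamma'\Gamma\ge cI_m$.

**Assumption 3.** $\varepsilon_{it}=\sum_{r\ge0}\psi_{ir}e_{i,t-r}$, where $\sum_r\psi_{ir}^2=1$ and $|\psi_{ir}|\le\bar\psi_r$ for a fixed summable sequence. The matrices $\Omega_i=E(\varepsilon_i\varepsilon_i')$ satisfy $\Omega_i\ge cI_T$. The $e_{it}$ are IID with a fixed distribution that has mean zero, variance one and finite moments of all orders, and is not supported on two points.

We write $\mu_k=E(e_{it}^k)$. *Serial independence* means $\varepsilon_{it}=e_{it}$.

**Remark 1.** Stationary ergodic factors that are independent of the errors, with mean zero, nonsingular variance and finite fourth moments, are covered by conditioning. The loadings, variances, filters and $W$ may change with $n$. A limit that holds along every admissible sequence therefore holds uniformly.

The objects introduced by PX are

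$$
\varphi_n=(\Gamma'\Gamma)^{-1}\Gamma'D^{-1}\iota,\qquad a_i=1-\sigma_i\gamma_i'\varphi_n,\qquad 1-\theta_n=n^{-1}\|a\|^2 .
$$

The $a_i$ are bounded, and $a=DM_\Gamma D^{-1}\iota$. When $\lambda=c_\lambda T^{-1/2}$ and $a\neq0$, the PX noncentrality is

$$
\phi_n=\sqrt2\,c_\lambda\,\frac{a'Wa}{a'a}. \tag{3}
$$

**Remark 2.** None of our assumptions restricts $\theta_n$. If the model contains a time effect, so that $\iota$ lies in the column space of $\Gamma$, then $1-\theta_n$ is at most $\max_i\sigma_i^2$ times the cross-sectional variance of $1/\sigma_i$. Mild heteroskedasticity then places the model close to $\theta_n=1$, whatever the other factors are.

## 3. Estimated weights and the CD\* test

Let $\hat\Gamma$ contain the first $m$ right singular vectors of $Y$. Let $\hat U=YM_{\hat\Gamma}$ be the principal component residuals, with $\hat\sigma_i^2=\|\hat u_i\|^2/T$ and $\hat\rho_{ij}=\hat u_i'\hat u_j/(T\hat\sigma_i\hat\sigma_j)$. Define

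$$
\hat s=(1/\hat\sigma_1,\dots,1/\hat\sigma_n)',\qquad \hat b=M_{\hat\Gamma}\hat s,\qquad \hat a_i=\hat\sigma_i\hat b_i,\qquad 1-\hat\theta=\|\hat a\|^2/n .
$$

The statistics of Pesaran (2004) and PX are

$$
CD=\sqrt{\frac{2T}{n(n-1)}}\sum_{i<j}\hat\rho_{ij},\qquad CD^*=\frac{CD+\sqrt{T/2}\,\hat\theta}{1-\hat\theta}.
$$

Since $\hat U\hat s=\hat U\hat b$, we have $\sum_{i,j}\hat\rho_{ij}=\sum_{i,j}\hat a_i\hat a_j\hat\rho_{ij}$. With $c_n=\sqrt{n/(n-1)}$, this gives the identity

$$
CD^*=\sqrt{\frac T2}\;\frac{c_n\sum_{i\ne j}\hat a_i\hat a_j\hat\rho_{ij}-(c_n-1)(n-\|\hat a\|^2)}{\|\hat a\|^2}. \tag{4}
$$

Apart from its last term, $CD^*$ is thus a weighted CD statistic. Lemma S.2 shows that the weights are close to $\tilde a=a+\zeta$, where

$$
\zeta_i=-\frac12\left(\frac{\|x_i\|^2}{T}-1\right)-\sigma_i^2\varphi_n'(F'F)^{-1}F'x_i . \tag{5}
$$

The two terms come from estimating $\sigma_i$ and $\gamma_i$. Under $H_0$, put

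$$
B_n=\frac1T\Big\|M_F\sum_{i}E(\zeta_i\varepsilon_i)\Big\|^2,\qquad \beta_n=\sqrt{\frac T2}\;\frac{B_n-\frac12}{n(1-\theta_n)+\sum_iE\zeta_i^2}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 and $H_0$ hold, and that $n/T\to\kappa\in(0,\infty)$.*

*(a) If $\liminf\sqrt n(1-\theta_n)>0$, then*

$$
\frac{CD^*-\beta_n}{\nu_n}\to_d\mathcal N(0,1),\qquad \nu_n^2=\frac{\sum_{i\ne j}a_i^2a_j^2\,\mathrm{tr}(\Omega_i\Omega_j)}{T\|a\|^4}.
$$

*(b) If $\sqrt n(1-\theta_n)\to0$ and $\liminf|B_n-\frac12|>0$, then $|\beta_n|\to\infty$ and $CD^*/\beta_n\to_p1$. The two-sided CD\* test then rejects with probability tending to one.*

The proof is in Section A.1.

Under serial independence,

$$
E(\zeta_i\varepsilon_i)=-\frac{\mu_3}{2T}\,\iota-\sigma_i^2F(F'F)^{-1}\varphi_n .
$$

Hence $B_n\to\kappa^2\mu_3^2/4$, and $\nu_n\to1$ in part (a). Passing to subsequences shows that, unless $\kappa^2\mu_3^2=2$,

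$$
CD^*\to_d\mathcal N(0,1)\quad\text{if and only if}\quad\sqrt n(1-\theta_n)\to\infty .
$$

For an order of magnitude, take $n=T=100$, standard normal errors and a single time effect with $F'F/T=1$. The formula then gives $\beta_n=-2.36$.

**Remark 3.** Replacing $c_n$ by one in (4) removes the constant $\frac12$ from the theorem but leaves $B_n$. With serial correlation and $\mu_3=0$,

$$
B_n=T^{-1}\Big\|M_F\Big(\sum_i\sigma_i^2\Omega_i\Big)F(F'F)^{-1}\varphi_n\Big\|^2 .
$$

This is positive whenever the error autocovariances move $F(F'F)^{-1}\varphi_n$ out of the factor space. A variance adjustment that stays bounded cannot undo the divergence in part (b).

## 4. The cross-fitted CD test

Fix $K\ge2$. Divide the sample period into $K$ consecutive blocks of common length $T_1$, with $KT_1/T\to1$. The blocks may be separated by gaps of length $o(T)$, which are discarded. Let $Y_k$ be the $T_1\times n$ data matrix of block $k$. For each $k$, proceed as follows.

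1. Compute $\hat s_{-k}$ and $\hat\Gamma_{-k}$ as in Section 3, using the $T_*=(K-1)T_1$ periods of the other blocks.
2. Regress the time series $Y_k\hat s_{-k}$ on the $m$ time series $Y_k\hat\Gamma_{-k}$. With coefficient $\hat\varphi_k$, set $\hat b_k=\hat s_{-k}-\hat\Gamma_{-k}\hat\varphi_k$.
3. Regress each column of $Y_k$ on $Y_k\hat\Gamma_{-k}$, and call the residual vectors $\hat u_{ki}$.

Step 2 replaces the cross-section regression behind $CD^*$ by a time series regression. This avoids the errors-in-variables problem caused by estimated loadings, and allows $n$ to be much larger than $T$.

For $u,v\in\mathbb R^{T_1}$, extended by zeros, let

$$
(u\star v)_h=\sum_tu_tv_{t+h},\qquad J(u,v)=T_1^{-1}\sum_h(u\star v)_h^2 .
$$

The second quantity is a sample version of Bartlett's (1935) formula for the variance of $u'v$. It uses all lags and needs no bandwidth. The cross-fitted statistic is

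$$
CD^\times=\frac{\sum_{k}\sum_{i\ne j}\hat b_{ki}\hat b_{kj}\,\hat u_{ki}'\hat u_{kj}}{\big\{2\sum_k\sum_{i\ne j}\hat b_{ki}^2\hat b_{kj}^2\,J(\hat u_{ki},\hat u_{kj})\big\}^{1/2}}. \tag{6}
$$

**Assumption 4.** The total variation distance between the joint law of the $K$ blocks of $(\varepsilon_{it})$ and the product of their marginal laws tends to zero.

**Remark 4.** The distance is zero under serial independence, and for moving averages whose order does not exceed the gap $g$. If the absolute regularity coefficients of every unit are bounded by $\beta(\cdot)$, it is at most $Kn\beta(g)$. Uniformly geometric mixing with $g=\lfloor\sqrt T\rfloor$ is therefore sufficient.

**Theorem 2.** *Under Assumptions 1–4 and $H_0$, $CD^\times\to_d\mathcal N(0,1)$.*

To describe power, define

$$
\chi_n=\varphi_n'\Sigma^{-1}\varphi_n,\qquad v_i=\frac{\mu_4-1}{4}+\chi_n\sigma_i^4,\qquad \bar v_n=\frac1n\sum_iv_i,\qquad p_i=a_i^2+\frac{v_i}{T_*}.
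$$

Under serial independence, $v_i/T_*$ is to first order the variance of the estimated weight of unit $i$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, the errors are serially independent, and $\lambda=O(T^{-1/4})$. Then $CD^\times=Z_n+\delta_n\{1+o_p(1)\}$, where $Z_n\to_d\mathcal N(0,1)$ and*

$$
\delta_n=\sqrt{\frac T2}\;\frac{a'(R-I)a+\chi_nT_*^{-1}\sum_{i\ne j}\sigma_i^2\sigma_j^2\rho_{ij}^2}{\big(\sum_{i\ne j}p_ip_j\big)^{1/2}}. \tag{7}
$$

*(a) Let $\lambda=c_\lambda T^{-1/2}$ and $\tau_n=T(1-\theta_n)>0$. If $\max_ia_i^2=o(\|a\|^2+n/T)$, then*

$$
\delta_n=\frac{\tau_n}{\tau_n+\frac K{K-1}\bar v_n}\,\phi_n+o(1).
$$

*If $\tau_n\to\infty$, the condition on $a$ holds automatically and $\delta_n=\phi_n+o(1)$.*

*(b) Let $\lambda=c_\lambda T^{-1/4}$ and $\theta_n=1$. Then $\chi_n\ge c$ and*

$$
\delta_n=\frac{c_\lambda^2\chi_n}{\sqrt2\,\bar v_n}\cdot\frac1n\sum_{i\ne j}\sigma_i^2\sigma_j^2(w_{ij}+w_{ji})^2+o(1).
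$$

Theorems 2 and 3 are proved in Section A.2.

Part (a) includes the range $T^{-1}\ll1-\theta_n\ll n^{-1/2}$. There the new test has the full PX noncentrality, although CD\* is generally unusable.

At $\theta_n=1$, $CD^\times$ resembles JR's randomized statistic, since its weights are noise. JR's weights are independent of the network. Here, correlated units have correlated loading errors, so the product of two weights tends to have the sign of the link between them. This produces the sum of squares in part (b). We do not claim that the rate $T^{-1/4}$ is optimal.

## 5. A bound on the power of all tests

Theorem 3(a) shows a loss of power when $\tau_n$ is bounded. We now show that, apart from the factor $K/(K-1)$, this loss cannot be avoided.

Take a reference sequence $(\gamma_i^0,\sigma_i^0)$ that satisfies Assumption 2, with $\theta_n=1$ and $\bar v_n\to v$. Call a sequence of loadings and variances *nearby* if

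$$
\max_i\big(\|\gamma_i-\gamma_i^0\|+|\sigma_i-\sigma_i^0|\big)=O(T^{-1/2}).
$$

For $\tau\in[0,\infty)$ and $\phi>0$, let $\mathcal A(\tau,\phi)$ be the set of nearby sequences of alternatives such that

- $\lambda=T^{-1/2}$, and $W$ has bounded absolute row and column sums;
- $\theta_n<1$ and $T(1-\theta_n)\to\tau$;
- $\phi_n\to\phi$.

Formula (3) assigns the same limiting power to all of them.

**Theorem 4.** *Suppose that Assumption 1 holds and the $\varepsilon_{it}$ are IID standard normal. Let $\alpha\in(0,1)$.*

*(a) Consider any sequence of tests, which may depend on $F$ and on the reference sequence. If its rejection probability has upper limit at most $\alpha$ along every nearby null sequence, then*

$$
\inf_{\mathcal A(\tau,\phi)}\ \limsup_{T\to\infty}\ \Pr(\text{reject})\le\Phi\Big(\frac{\tau}{\tau+v}\,\phi-z_\alpha\Big).
$$

*(b) Along every sequence in $\mathcal A(\tau,\phi)$,*

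$$
\Pr(CD^\times>z_\alpha)\to\Phi\Big(\frac{\tau}{\tau+\frac K{K-1}v}\,\phi-z_\alpha\Big).
$$

The proof is in Section A.3.

Since $K$ is arbitrary, the bound in part (a) is the exact asymptotic maximin power over $\mathcal A(\tau,\phi)$. At $\tau=0$ it equals the size. For a single time effect with variance $\Sigma$ and common error variance $\sigma^2$, the constant is $v=\frac12+\sigma^2/\Sigma$. Its first term is the cost of not knowing the error variances, and its second is the cost of not knowing the loadings.

## 6. Concluding remarks

The requirement that $1-\theta_n$ stay positive combines two restrictions. In the Gaussian, serially independent model with proportional $n$ and $T$, CD\* loses its size at $1-\theta_n\asymp n^{-1/2}$. The information behind its power function lasts until $1-\theta_n\asymp T^{-1}$. Cross-fitting covers the range between the two, and at the second threshold it comes arbitrarily close to the maximin power. It also has the correct asymptotic size under heterogeneous serial correlation.

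All results are asymptotic and concern a known number of strong factors. Observed regressors, weak factors and the choice of $K$ in small samples are not treated.

# APPENDIX

Throughout, put

$$
\bar p_i=a_i^2+T^{-1},\qquad \Lambda=\sum_i\bar p_i=\|a\|^2+n/T .
$$

Then $\bar p_i\le C$ and $\Lambda\ge c$.

## A.1 Proof of Theorem 1

Here $\Lambda\le CT$. Put $r=\sqrt{\Lambda/T}$, so that $\Lambda/T\le Cr$, and let $V=U'M_FU/T$. Lemmas S.1 and S.2 give

$$
\|V\|\prec1,\qquad \|D\hat b-\tilde a\|\prec T^{-1/2},\qquad \|\hat b\|^2=O_p(\Lambda),\qquad \hat b_i\prec1 .
$$

They also give $\|\hat a\|^2/E\|\tilde a\|^2\to_p1$, where $E\|\tilde a\|^2\asymp\Lambda$ is the denominator of $\beta_n$.

The vector $\hat U\hat b=Y\hat b$ is annihilated by the projection $\hat P$ of Lemma S.2. Hence $\|P_FY\hat b\|\prec T^{-1/2}\|Y\hat b\|$. Since $M_FY\hat b=M_FU\hat b$,

$$
\sum_{i,j}\hat a_i\hat a_j\hat\rho_{ij}=T^{-1}\|Y\hat b\|^2=\hat b'V\hat b+O_\prec(r).
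$$

By Lemma S.2 and $\|P_Fu_i\|\prec1$, we have $\sum_i(\hat\sigma_i^2-V_{ii})^2\prec T^{-1}$. The Cauchy–Schwarz inequality then gives $\|\hat a\|^2=\sum_i\hat b_i^2V_{ii}+O_\prec(r)$. Subtracting, and replacing $\hat b$ by $D^{-1}\tilde a$, we obtain

$$
\sum_{i\ne j}\hat a_i\hat a_j\hat\rho_{ij}=\frac1T\sum_{i\ne j}\tilde a_i\tilde a_j\,\varepsilon_i'M_F\varepsilon_j+O_\prec(r). \tag{A.1}
$$

Write $\tilde a_iM_F\varepsilon_i=a_iM_F\varepsilon_i+d_i+\xi_i$, where $d_i=E(\zeta_iM_F\varepsilon_i)$ and $\xi_i$ has mean zero. By Lemma S.1, $\|d_i\|\le CT^{-1/2}$ and $\|\mathrm{Cov}(\xi_i)\|\le C/T$. Units are independent, so the terms on the right of (A.1) are as follows.

- The products $d_i'd_j$ contribute $B_n+O(n/T^2)$.
- Products with exactly one factor $d_i$ have mean zero and total variance at most $CT^{-2}\Lambda\cdot n^2/T=O(r^2)$.
- The remaining products that contain some $\xi_i$ have mean zero and total variance at most $CT^{-2}\cdot T\Lambda\cdot n/T=O(r^2)$.
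- Replacing $M_F$ by $I$ in the products $a_ia_j\varepsilon_i'M_F\varepsilon_j$ costs $O_p(\Lambda/T)$.

Let $S_a=\sum_{i\ne j}a_ia_j\varepsilon_i'\varepsilon_j$. Since $n(c_n-1)=\frac12+O(n^{-1})$, identity (4) becomes

$$
CD^*=\frac{\sqrt{T/2}}{\|\hat a\|^2}\Big\{B_n-\frac12+\frac{S_a}T+O_\prec(r)\Big\}.
$$

In case (a), $\Lambda\sim\|a\|^2\ge c\sqrt T$ and $\beta_n$ is bounded. The remainder contributes $O_\prec(\Lambda^{-1/2})=o_p(1)$. Moreover $\mathrm{Var}(S_a)=2T\|a\|^4\nu_n^2\asymp T\Lambda^2$. Lemma S.3, with one block and no perturbation of $a$, gives the result.

In case (b), $\Lambda=o(\sqrt T)$. Then $r\le T^{-1/4}$ eventually, and $S_a/T=O_p(\Lambda/\sqrt T)=o_p(1)$. The expression in braces is therefore $B_n-\frac12+o_p(1)$, while $\sqrt T/\Lambda\to\infty$. ∎

## A.2 Proof of Theorems 2 and 3

By Assumption 4 we may take the blocks to be independent. Steps 1–3 allow both serial correlation and $\lambda=O(T^{-1/4})$.

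Let $\zeta_k$ be (5) computed from the $T_*$ periods of the blocks other than $k$. Let $\zeta_k^0$ be the same vector with $\varepsilon$ in place of $x$. Put $\tilde a_k=a+\zeta_k$ and $\tilde a_k^0=a+\zeta_k^0$. Write $\varepsilon_{ki}$ for the errors of unit $i$ in block $k$, and $\Omega_{1i}$ for their covariance matrix.

*Step 1: the numerator.* Let $b_k^\circ$ be the vector of Lemma S.2 for the blocks other than $k$, and define

$$
H_k=\mathrm{off}(Db_k^\circ b_k^{\circ\prime}D),\qquad H_k^0=\mathrm{off}(\tilde a_k^0\tilde a_k^{0\prime}).
$$

Both matrices are independent of block $k$. By Lemma S.4, the contribution of that block to the numerator of (6) is

$$
\sum_{t\in\text{block }k}\varepsilon_{\circ t}'A'H_kA\varepsilon_{\circ t}+o_p(\sqrt T\Lambda).
$$

Lemmas S.1 and S.2 imply $\|Db_k^\circ-\tilde a_k^0\|=o_p(\sqrt\Lambda)$, and hence $\|A'H_kA-H_k^0\|_F=o_p(\Lambda)$. Given the other blocks, the sum $\sum_t\varepsilon_{\circ t}'(A'H_kA-H_k^0)\varepsilon_{\circ t}$ therefore has variance $o_p(T\Lambda^2)$. Its conditional mean is

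$$
T_1\mathrm{tr}(H_kR)=T_1\tilde a_k'(R-I)\tilde a_k+O_\prec(\lambda\sqrt{n\Lambda}).
$$

Since $n\le T\Lambda$ and $\lambda=O(T^{-1/4})$, the numerator of (6) equals

$$
S+T_1\sum_k\tilde a_k'(R-I)\tilde a_k+o_p(\sqrt T\Lambda),\qquad S=\sum_{i\ne j}\xi_i'\xi_j, \tag{A.2}
$$

where $\xi_i$ stacks the vectors $\tilde a_{ki}^0\varepsilon_{ki}$, $k=1,\dots,K$.

*Step 2: the distribution of $S$.* The $\xi_i$ are independent, and cross-fitting gives them mean zero. The $k$th diagonal block of $\mathrm{Cov}(\xi_i)$ is $p_{ki}\Omega_{1i}$, where $p_{ki}=E(\tilde a^0_{ki})^2\asymp\bar p_i$.

For the other blocks of this matrix, write $\zeta_{ki}^0=\sum_{l\ne k}\zeta_{kli}$, where $\zeta_{kli}$ is a centred function of $\varepsilon_{li}$. The $(k,l)$ block equals $E(\zeta_{lki}\varepsilon_{ki})E(\zeta_{kli}\varepsilon_{li})'$ and has Frobenius norm $O(T^{-1})$. Consequently

$$
\mathrm{Var}(S)=\mathcal V+O(n^2/T^2),\qquad \mathcal V=2\sum_k\sum_{i\ne j}p_{ki}p_{kj}\,\mathrm{tr}(\Omega_{1i}\Omega_{1j}).
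$$

By Lemma S.1(d), $\mathcal V\asymp T\Lambda^2$. Lemma S.3 now gives $S/\sqrt{\mathcal V}\to_d\mathcal N(0,1)$.

*Step 3: the denominator.* By Lemma S.4 and Step 1, $\|D\hat b_k-\tilde a_k^0\|=o_p(\sqrt\Lambda)$. Lemma S.4(c) shows that the squared denominator of (6) equals

$$
2\sum_k\sum_{i\ne j}(\tilde a_{ki}^0\tilde a_{kj}^0)^2\,\mathrm{tr}(\Omega_{1i}\Omega_{1j})+o_p(T\Lambda^2).
$$

The sum has mean $\mathcal V$. Its variance is $O(T\Lambda^4)$, because the weights are independent over $i$ and $\sum_i\mathrm{Var}\{(\tilde a_{ki}^0)^2\}\le C\Lambda/T$. The squared denominator is thus $\mathcal V\{1+o_p(1)\}$. Setting $R=I$ in (A.2) proves Theorem 2.

*Step 4: the drift.* Assume serial independence, fix $k$, and let $F$ refer to the other blocks. Then $\zeta_k=-T_*^{-1}\sum_tg_t$, where the vectors $g_t$ are independent and

$$
g_{it}=\tfrac12(x_{it}^2-1)+\sigma_i^2\pi_tx_{it},\qquad \pi_t=\varphi_n'(F'F/T_*)^{-1}f_t .
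$$

The averages of $\pi_t$, $\pi_t^2$ and $\pi_t^4$ are $o(1)$, $\chi_n+o(1)$ and $O(1)$. By Lemma S.1(a),

$$
\|\mathrm{Cov}(g_t)\|\le C(1+\pi_t^2),\qquad E\|g_t\|^4\le Cn^2(1+\pi_t^4).
$$

Expand $\tilde a_k'(R-I)\tilde a_k$ in the $g_t$. The linear terms have total standard deviation $O(\lambda\sqrt{\Lambda/T})$. The products over distinct dates have $O(\lambda\sqrt n/T)$, and the products over equal dates have $O(\lambda nT^{-3/2})$. All three are $o(\Lambda/\sqrt T)$.

For the mean,

$$
E(g_{it}g_{jt})=\frac{\rho_{ij}^2}2+\frac{\mu_4-3}4\sum_r\alpha_{ir}^2\alpha_{jr}^2+\frac{\mu_3\pi_t}2\sum_r(\sigma_j^2\alpha_{ir}^2\alpha_{jr}+\sigma_i^2\alpha_{ir}\alpha_{jr}^2)+\pi_t^2\sigma_i^2\sigma_j^2\rho_{ij}.
$$

Multiply by $\rho_{ij}$, sum over $i\ne j$, and average over $t$. By (2), the first two terms have off-diagonal absolute row sums $O(\lambda^2)$, so they contribute $O(n\lambda^3)$. Since $A\odot A-I=(A-I)\odot(A+I)$, we have $\|(A\odot A)A'-I\|=O(\lambda)$. The third term therefore contributes $o(n\lambda^2)$. As $\lambda^2=O(T^{-1/2})$,

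$$
\tilde a_k'(R-I)\tilde a_k=a'(R-I)a+\frac{\chi_n}{T_*}\sum_{i\ne j}\sigma_i^2\sigma_j^2\rho_{ij}^2+o_p(\Lambda/\sqrt T).
$$

The moment formula with $A=I$ and $i=j$ gives $p_{ki}\sim p_i$ uniformly. Hence $\mathcal V\sim2T\sum_{i\ne j}p_ip_j$, and (A.2) yields (7).

In both special cases, $(\sum_{i\ne j}p_ip_j)^{1/2}\sim\|a\|^2+n\bar v_n/T_*$, and the stated formulas follow from (2). If $\tau_n\to\infty$, then $\|a\|^2=n\tau_n/T\to\infty$ while the $a_i$ are bounded. If $\theta_n=1$, then $\sigma_i\gamma_i'\varphi_n=1$, which forces $\chi_n\ge c$. ∎

## A.3 Proof of Theorem 4

Nearby sequences have $\max_i|a_i|=O(T^{-1/2})$ and $\bar v_n\to v$. Part (b) therefore follows from Theorem 3(a). In the proof of part (a), $\varphi_n,\chi_n,v_i$ and $\bar v_n$ refer to the reference sequence.

*Step 1: a prior.* Let $g_1,\dots,g_n$ be IID with a smooth, compactly supported density that has mean zero, variance one and finite Fisher information $I_0$. Smoothly truncating the square root of the normal density, and rescaling, makes $I_0$ as close to one as we wish. Choose positive numbers $t_n\to\tau$ and set

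$$
\eta_i=\Big(\frac{t_n}{T\bar v_nv_i}\Big)^{1/2},\qquad \sigma_i=\sigma_i^0\big(1-\tfrac12\eta_ig_i\big),\qquad \gamma_i=\gamma_i^0-\eta_ig_i(\sigma_i^0)^3\Sigma^{-1}\varphi_n .
$$

These parameters are nearby, uniformly in $g$.

Put $h_i=g_i\{v_i/(n\bar v_n)\}^{1/2}$, so that $\|h\|\to_p1$ and $|h_i|\le Cn^{-1/2}$. Since $\sigma_i^0\gamma_i^{0\prime}\varphi_n=1$ and $v_i=\frac12+\chi_n(\sigma_i^0)^4$,

$$
\check a_i:=1-\sigma_i\gamma_i'\varphi_n=\sqrt{nt_n/T}\,h_i+O(t_n/T).
$$

The weight vector of the perturbed model is $a=DM_\Gamma D^{-1}\check a$. Also $\Gamma'D^{-1}\check a=O_p(\sqrt{nt_n/T}+nt_n/T)$. Hence $a/\sqrt{nt_n/T}-h\to_p0$ in norm, and $T(1-\theta_n)\to_p\tau$.

Under the alternative take

$$
R=I+\vartheta H,\qquad H=\mathrm{off}(hh'),\qquad \vartheta=\phi\sqrt{2/T}.
$$

The power series for $A=R^{1/2}$ shows that $A-I$ has absolute row and column sums $O(T^{-1/2})$. This is therefore model (1) with $\lambda=T^{-1/2}$ and $w_{ij}=\sqrt T\alpha_{ij}/\alpha_{ii}$ for $i\ne j$. By (2), $\phi_n\to_p\phi$.

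Let $P_0$ and $P_1$ be the laws of $Y$ under the null and the alternative, averaged over $g$. The tests have asymptotic level at most $\alpha$ under $P_0$. It suffices to bound their power under $P_1$. Indeed, on sets of prior probability tending to one, the two limits above hold uniformly, and each such set contains a point whose power is at most the average power plus $o(1)$.

*Step 2: the likelihood ratio given $g$.* Denote it by $\ell(g)$. All probabilities below are computed under the null. We have

$$
E\{\ell(g)^2\mid g\}=\det(I-\vartheta^2H^2)^{-T/2}\le C .
$$

Further, $R^{-1}=I-\vartheta H+\vartheta^2H^2R^{-1}$ and $\ln\det R=-\frac12\vartheta^2\mathrm{tr}H^2+O(T^{-3/2})$, with $\mathrm{tr}H^2\to_p1$. Therefore

$$
\ln\ell(g)=\frac\phi{\sqrt{2T}}\sum_{i\ne j}h_ih_j\varepsilon_i'\varepsilon_j-\frac{\phi^2}2+o_p(1).
$$

Let $\varepsilon_i^*=r_iM_Fy_i/\|M_Fy_i\|$, where $r_i>0$ and the $r_i^2$ are auxiliary independent $\chi^2_{T-m}$ variables. The $\varepsilon_i^*$ are independent $\mathcal N(0,M_F)$ vectors. They are independent of $g$ and of the sufficient statistics $(F'y_i,\|M_Fy_i\|)_{i\le n}$.

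The differences $\varepsilon_i'\varepsilon_j-\varepsilon_i^{*\prime}\varepsilon_j^*$ are centred and uncorrelated over distinct unordered pairs, by sign symmetry. Each is $\varepsilon_i'P_F\varepsilon_j$ plus a difference of products of radii, with second moment $O(T)$, times an independent cosine with second moment $1/(T-m)$. Their variances are thus bounded, and

$$
\ln\ell(g)=\phi Z(g)-\frac{\phi^2}2+o_p(1),\qquad Z(g)=\frac1{\sqrt{2T}}\sum_{i\ne j}h_ih_j\varepsilon_i^{*\prime}\varepsilon_j^*. \tag{A.3}
$$

*Step 3: posterior draws.* Given $Y$, draw $g^1,\dots,g^N$ independently from the null posterior, and let $h^1,\dots,h^N$ be the corresponding vectors. Each $(g^l,Y)$ has the law of $(g,Y)$, so (A.3) holds for each draw. Independence over units gives, for $l\ne l'$,

$$
h^{l\prime}h^{l'}=\varrho_n+o_p(1),\qquad \varrho_n=\sum_i\frac{v_i}{n\bar v_n}E\{E(g_i\mid y_i)^2\}.
$$

The Fisher information about $g_i$ in $y_i$ is $T\eta_i^2v_i\{1+o(1)\}$, which tends to $\tau/v$ uniformly. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected sample information. Since $E\{E(g_i\mid y_i)^2\}$ is one minus that error, every subsequential limit $\varrho$ of $\varrho_n$ satisfies

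$$
0\le\varrho\le1-\frac1{I_0+\tau/v}. \tag{A.4}
$$

Work along such a subsequence. The posterior depends only on the sufficient statistics, so the draws are independent of the $\varepsilon_i^*$. Express the $\varepsilon_i^*$ in an orthonormal basis of the range of $M_F$. Given the draws, $(Z(g^1),\dots,Z(g^N))$ is then a normalized sum of $T-m$ IID vectors with bounded fourth moments. Its covariances are $(h^{l\prime}h^{l'})^2+o(1)$. By Lyapunov's theorem it converges in law to

$$
\big(\varrho G_0+\sqrt{1-\varrho^2}\,G_l\big)_{l\le N},
$$

where $G_0,\dots,G_N$ are independent standard normal variables.

*Step 4: the mixture likelihood ratio.* We have $L=dP_1/dP_0=E\{\ell(g)\mid Y\}$, and so

$$
E\Big\{L-\frac1N\sum_{l}\ell(g^l)\Big\}^2\le\frac CN .
$$

Let $T\to\infty$ and then $N\to\infty$. Step 3 gives $L\to_dL_\infty=\exp(\phi\varrho G_0-\phi^2\varrho^2/2)$. The variables $L$ are uniformly integrable.

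For any test $\psi$ and any $x>0$, $E_1\psi\le xE_0\psi+E_0(L-x)_+$. The upper limit of the power is thus at most

$$
\inf_{x>0}\{x\alpha+E(L_\infty-x)_+\}=\Phi(\phi\varrho-z_\alpha).
$$

Apply (A.4) and let $I_0\downarrow1$. ∎

# SUPPLEMENT: THE LEMMAS AND THEIR PROOFS

Assumptions 1–3 hold throughout, and $\lambda=O(T^{-1/4})$. Lemmas S.1 and S.2 apply to the full sample. They also apply to any union of blocks when the blocks are independent, with $T$ replaced by the number of periods in that union.

**Lemma S.1.** *Let $\mathbf x$ stack all the $x_{it}$, or all the $\varepsilon_{it}$.*

*(a) For nonrandom $d$ and $B$ and every $p\ge2$,*

$$
\|d'\mathbf x\|_{L^p}\le C_p\|d\|,\qquad \|\mathbf x'B\mathbf x-E\mathbf x'B\mathbf x\|_{L^p}\le C_p\|B\|_F .
$$

*The corresponding $\prec$ bounds hold simultaneously for polynomially many such forms.*

*(b) $\|U\|\prec\sqrt n$.*

*(c) $E\zeta=0$ and $\|d'\zeta\|_{L^p}\le C_p\|d\|/\sqrt T$. If $\zeta^0$ is (5) computed from $\varepsilon$, then $E\|\zeta-\zeta^0\|^2\le C\lambda^2n/T$.*

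*(d) $E(a_i+\zeta_i^0)^2\asymp\bar p_i$, $\mathrm{Var}\{(a_i+\zeta_i^0)^2\}\le C\bar p_i/T$, and $\sum_{i\ne j}\bar p_i\bar p_j\asymp\Lambda^2$.*

*Proof.* For independent centred variables with bounded moments, the inequalities in (a) are those of Whittle (1960). The vector $\mathbf x$ is the image of such variables under an operator of bounded norm. The simultaneous bounds follow from Markov's inequality with large $p$.

For (b), we use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $T\times T$ matrices have norms at most $L$, and their expected sum has norm at most $\mu$, then their sum has norm exceeding $x\ge\mu$ with probability at most $T(e\mu/x)^{x/L}$. Apply this to $\varepsilon_i\varepsilon_i'1\{\|\varepsilon_i\|^2\le2T\}$, with $\mu=Cn$ and $x$ a large multiple of $n\ln T$. By (a), the truncation is inactive with probability tending to one. Finally, $A$ and $D$ have bounded norms.

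Part (c) follows from (a) and (2), because the rows of $A$ have unit length.

For (d), write $\varepsilon_i=\Psi_ie_i$ and $B=\Psi_i'\Psi_i$. The part of $e_i'Be_i$ that is orthogonal to all affine functions of $e_i$ has variance

$$
2\sum_{r\ne s}B_{rs}^2+(\mu_4-1-\mu_3^2)\sum_rB_{rr}^2\ge c\|\Omega_i\|_F^2\ge cT .
$$

Here $\mu_4-1-\mu_3^2>0$ because the innovations do not have a two-point distribution. Thus $E(\zeta_i^0)^2\ge c/T$, and the first two claims follow from (c). For the third, $\Lambda-\max_i\bar p_i\ge(n-1)/T\ge c\max_i\bar p_i$, so $\Lambda-\max_i\bar p_i\ge c\Lambda$. ∎

**Lemma S.2.** *Let $\hat P$ project on the first $m$ left singular vectors of $Y$. Then*

$$
\|\hat P-P_F\|\prec T^{-1/2},\qquad \hat\sigma_i-\sigma_i\prec T^{-1/2},\qquad \sum_i\big(\hat\sigma_i^2-T^{-1}\|u_i\|^2\big)^2\prec n/T^2 .
$$

*The column space of $\hat\Gamma$ has a basis $\check\Gamma$ with $\|\check\Gamma-\Gamma\|\prec\sqrt{n/T}$. The vector $b^\circ=\hat s-\check\Gamma(\Gamma'\check\Gamma)^{-1}\Gamma'\hat s$ satisfies $\Gamma'b^\circ=0$, and*

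$$
\|Db^\circ-\tilde a\|+\|D\hat b-\tilde a\|\prec\sqrt n/T .
$$

*Proof.* Let $\bar F=Y\Gamma(\Gamma'\Gamma)^{-1}$. Then $\|\bar F-F\|\prec\sqrt{T/n}\le C$, and

$$
YY'=\bar F\Gamma'\Gamma\bar F'+UM_\Gamma U' .
$$

The first matrix has rank $m$ and nonzero eigenvalues of order $nT$. The second has norm $O_\prec(n)$. By the theorem of Davis and Kahan (1970), the change in the leading eigenprojection is at most a constant times the ratio of the perturbation to the eigengap. Thus $\|\hat P-P_{\bar F}\|\prec T^{-1}$, and $\|\hat P-P_F\|\prec T^{-1/2}$.

With $\hat M=I-\hat P$, it follows that $\|\hat MF\|\prec1$ and $\|\hat Pu_i\|\prec1$. Since $\hat u_i=\hat My_i$,

$$
T\hat\sigma_i^2-\|u_i\|^2=2u_i'\hat MF\gamma_i+O_\prec(1).
$$

The right side is $O_\prec(\sqrt T)$, and by Lemma S.1(b) its sum of squares over $i$ is $O_\prec(n)$. This proves the claims about $\hat\sigma_i$. With $q_i=\|x_i\|^2/T-1\prec T^{-1/2}$, a Taylor expansion gives

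$$
\sum_i\{\hat s_i-(1-q_i/2)/\sigma_i\}^2\prec n/T^2 .
$$

Next take $\check\Gamma=Y'\hat PF(F'\hat PF)^{-1}$. Since $\hat PF(F'\hat PF)^{-1}=F(F'F)^{-1}+O_\prec(T^{-1})$,

$$
\check\Gamma=\Gamma+U'F(F'F)^{-1}+O_\prec(\sqrt n/T). \tag{S.1}
$$

This gives the bound on $\check\Gamma-\Gamma$. It also shows that $z=\hat s-\check\Gamma\varphi_n$ satisfies $\|Dz-\tilde a\|\prec\sqrt n/T$. Now

$$
b^\circ=z-\check\Gamma(\Gamma'\check\Gamma)^{-1}\Gamma'z,\qquad \hat b=z-\check\Gamma(\check\Gamma'\check\Gamma)^{-1}\check\Gamma'z .
$$

It remains to show that $\Gamma'z$ and $(\check\Gamma-\Gamma)'z$ are $O_\prec(n/T)$. The first bound follows from $\Gamma'D^{-1}a=0$ and $\Gamma'D^{-1}\zeta\prec\sqrt{n/T}\le Cn/T$. For the second, both $\|\check\Gamma-\Gamma\|$ and $\|z-D^{-1}a\|$ are $O_\prec(\sqrt{n/T})$. Finally, (S.1) and Lemma S.1(a) give $(\check\Gamma-\Gamma)'D^{-1}a\prec\sqrt{n/T}+n/T$. ∎

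**Lemma S.3.** *Consider either the full sample as one block, or $K$ independent blocks. Let $\xi_i$ stack the vectors $(a_i+\eta_{ki})\varepsilon_{ki}$, where $\eta_{ki}$ depends only on the errors of unit $i$ and $\|\eta_{ki}\|_{L^p}\le C_pT^{-1/2}$ for all $p$. Suppose that $E\xi_i=0$ and that $S=\sum_{i\ne j}\xi_i'\xi_j$ has variance $s^2\ge cT\Lambda^2$. Then $S/s\to_d\mathcal N(0,1)$.*

*Proof.* We use the martingale decomposition of Hall (1984). An extra argument is needed because individual units need not be negligible.

Put $G_j=\sum_{i<j}\xi_i$ and $\Delta_j=2\xi_j'G_j/s$, so that $S/s=\sum_j\Delta_j$. Let $E_j$ condition on the units before $j$. Write $C_j=\mathrm{Cov}(\xi_j)$ and $\varsigma_j^2=E_j\Delta_j^2=4G_j'C_jG_j/s^2$.

By Hölder's inequality, $\|d'\xi_i\|_{L^p}\le C_p\bar p_i^{1/2}\|d\|$. Hence $\|C_i\|\le C\bar p_i$. By the Marcinkiewicz–Zygmund inequality, each coordinate of $G_j$ has $L^p$ norm at most $C_p\sqrt\Lambda$.

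Let $B$ be symmetric with $\|B\|\le1$. Since $(a_i+\eta_{ki})(a_i+\eta_{li})-a_i^2$ has $L^4$ norm $O(\sqrt{\bar p_i/T})$, Lemma S.1(a) gives $\mathrm{Var}(\xi_i'B\xi_i)\le CT\bar p_i$. Therefore

$$
\mathrm{Var}(G_j'BG_j)\le\sum_i\mathrm{Var}(\xi_i'B\xi_i)+2\sum_{i\ne l}\mathrm{tr}(BC_iBC_l)\le CT\Lambda^2 .
$$

It follows that $\sum_j\varsigma_j^2$ has mean one and standard deviation $O(T^{-1/2})$.

Fix $u\in\mathbb R$ and let $r_j=|E_je^{\mathrm iu\Delta_j}-e^{-u^2\varsigma_j^2/2}|$. We bound $Er_j$ in two ways. First, Taylor's theorem gives

$$
Er_j\le CE|\Delta_j|^3\le C(\bar p_j/\Lambda)^{3/2}.
$$

Second, $\Delta_j$ is within $CT^{-1/2}$ in $L^2$ of $2a_j\varepsilon_j'G_j/s$, and this replacement changes $Er_j$ by at most $CT^{-1/2}$. Conditionally, the new variable is a linear form in independent innovations. By Young's convolution inequality, the absolute cubes of its coefficients sum to at most $C\sum_t|G_{jt}|^3/s^3$, which has mean $O(T^{-1/2})$. Replacing the innovations one at a time by normal variables gives $Er_j\le CT^{-1/2}$.

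The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $CT^{-1/6}\bar p_j/\Lambda$. Thus $\sum_jEr_j\to0$.

To conclude, multiply $\Delta_j$ and $\varsigma_j$ by the predictable indicator $1\{\sum_{i\le j}\varsigma_i^2\le2\}$. This changes nothing with probability tending to one. Telescoping then gives

$$
\Big|E\exp\Big(\mathrm iu\sum_j\Delta_j+\frac{u^2}2\sum_j\varsigma_j^2\Big)-1\Big|\le e^{u^2}\sum_jEr_j\to0 .
$$

Since the stopped sum $\sum_j\varsigma_j^2$ is bounded and tends to one in probability, the characteristic function of $S/s$ tends to $e^{-u^2/2}$. ∎

**Lemma S.4.** *Let the blocks be independent, and let $b_k^\circ$ be the vector of Lemma S.2 computed without block $k$. Then:*

*(a) $\|\hat b_k-b_k^\circ\|\prec\sqrt\Lambda/T$.*

*(b) $\sum_{i\ne j}\hat b_{ki}\hat b_{kj}\hat u_{ki}'\hat u_{kj}=\sum_{i\ne j}b_{ki}^\circ b_{kj}^\circ u_{ki}'u_{kj}+O_\prec(T^{1/4}\Lambda)$.*

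*(c) $\max_{i\ne j}|J(\hat u_{ki},\hat u_{kj})-\sigma_i^2\sigma_j^2\,\mathrm{tr}(\Omega_{1i}\Omega_{1j})|=o_p(T)$.*

*Proof.* Drop the index $k$, and let $Y,F,U$ refer to block $k$. We apply Lemma S.1(a) conditionally on the other blocks, which determine $b^\circ$ and $\Gamma_*=\check\Gamma(\Gamma'\check\Gamma)^{-1}$. By Lemma S.2, $\|b^\circ\|^2=O_p(\Lambda)$, $\|\Gamma_*\|=O_p(n^{-1/2})$, and every row of $\Gamma_*$ is $O_\prec(T^{-1})$.

The regressors in steps 2 and 3 of the construction span the same space as

$$
\hat F=Y\Gamma_*=F+\bar U,\qquad \bar U=U\Gamma_*\prec1 .
$$

Hence $\|P_{\hat F}-P_F\|\prec T^{-1/2}$. This gives $\|P_{\hat F}u_i\|\prec1$ and $\|P_{\hat F}Ub^\circ\|\prec\sqrt\Lambda$.

Because $\Gamma'b^\circ=0$, we have $Yb^\circ=Ub^\circ$. The following identities are therefore exact:

$$
\hat b=b^\circ-\Gamma_*(\hat F'\hat F)^{-1}\hat F'Ub^\circ,\qquad \sum_i\hat b_i\hat u_i=M_{\hat F}Ub^\circ,\qquad \hat u_i=M_{\hat F}(u_i-\bar U\gamma_i).
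$$

The first gives (a). The second gives $\|\sum_i\hat b_i\hat u_i\|^2=\|Ub^\circ\|^2+O_\prec(\Lambda)$. The third gives

$$
\|\hat u_i-u_i\|\prec1,\qquad \|\hat u_i\|^2=\|u_i\|^2-2u_i'\bar U\gamma_i+O_\prec(1).
$$

The conditional mean of $u_i'\bar U$ is $T_1\sigma_i$ times row $i$ of $RD\Gamma_*$. This is $O_\prec(1+\lambda T/\sqrt n)=O_\prec(T^{1/4})$. The deviation from the mean is $O_\prec(1)$. Together with (a), this shows that

$$
\sum_i\hat b_i^2\|\hat u_i\|^2=\sum_i(b_i^\circ)^2\|u_i\|^2+O_\prec(T^{1/4}\Lambda),
$$

and subtraction proves (b).

For (c), let $|v|_*=\sup_\omega|\sum_tv_te^{\mathrm i\omega t}|$. Parseval's identity gives $\|u\star v\|\le\|u\|\,|v|_*$, and likewise with $u$ and $v$ exchanged. Lemma S.1(a) on a grid of $T^2$ frequencies, with a derivative bound between grid points, gives $|\varepsilon_i|_*+|u_i|_*\prec\sqrt T$. Since $|v|_*\le\sqrt T\|v\|$, also $|\hat u_i|_*\prec\sqrt T$. Moreover $\|\hat u_i-\sigma_i\varepsilon_i\|\prec1+\lambda\sqrt T=O(T^{1/4})$. Therefore

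$$
J(\hat u_i,\hat u_j)=\sigma_i^2\sigma_j^2J(\varepsilon_i,\varepsilon_j)+O_\prec(T^{3/4}).
$$

Now $J(\varepsilon_i,\varepsilon_j)=\varepsilon_i'B_j\varepsilon_i$, where $B_j$ has entries $T_1^{-1}(\varepsilon_j\star\varepsilon_j)_{s-t}$ and $\|B_j\|\le|\varepsilon_j|_*^2/T_1\prec1$. Also $\mathrm{tr}(B_j\Omega_{1i})=\varepsilon_j'\tilde\Omega_i\varepsilon_j$, where $\tilde\Omega_i$ has entries $(1-|s-t|/T_1)(\Omega_{1i})_{st}$. The summable bound in Assumption 3 gives $\max_i\|\tilde\Omega_i-\Omega_{1i}\|\to0$. Two applications of Lemma S.1(a), the first conditional on $\varepsilon_j$, yield

$$
J(\varepsilon_i,\varepsilon_j)=\mathrm{tr}(\tilde\Omega_i\Omega_{1j})+O_\prec(\sqrt T).
$$

This proves (c). ∎
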